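# On the Effective Horizon of Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) has a horizon-free imitation gap on Reset Cliff MDPs, where every non-expert action is immediately fatal (Xu et al., 2021). We extend this theorem to a bound for every tabular episodic MDP with a deterministic expert. With $S$ states and $N\ge S$ demonstrations, vanilla AIL with the total variation distance has gap $O(H_{\rm eff}\sqrt{S/N})$. The *effective horizon* $H_{\rm eff}\le H$ compares the time needed to recover from a mistake with the expert's mixing time $\tau$. It is at most $1$ on Reset Cliff and $O(\tau/\gamma)$ when mistakes are fatal only with probability $\gamma$. It is $O(\tau)$ when recovery is possible but takes $C\tau\log H$ steps, and this threshold is sharp up to the constant.

We also show that the divergence matters. With the Jensen–Shannon divergence, the gap is in addition $O((1+\sigma)H_{\rm eff}S/N)$, where $\sigma=O(\tau)$ is the span of the expert's value function. Lower bounds show that both rates are tight.

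## 1 Introduction

Imitation learning builds a policy from expert demonstrations. Behavioral cloning (BC) copies the demonstrated actions. With $N$ trajectories, $S$ states and horizon $H$, its worst-case gap is of order $\min\{H,SH^2/N\}$ (Rajaraman et al., 2020). Adversarial imitation learning (AIL) matches state-action distributions instead, and it often performs well on long tasks with very few trajectories (Ho and Ermon, 2016).

Xu et al. (2021) explained this behavior on a class called Reset Cliff. There, vanilla AIL has gap $O(\sqrt{S/N})$ for every $H$. On another class, Standard Imitation, they showed that its gap can be of order $H\sqrt{S/N}$, which is worse than that of BC. The two classes are extremes: a wrong action is always fatal in the first, and it never affects the state in the second. This leaves the following question.

> **Which property of an MDP makes AIL horizon-free?**

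### 1.1 Problem Formulation

Let $P_h^\pi$ be the state-action distribution of a policy $\pi$ at step $h$, and let $\hat d_h$ be its empirical counterpart in the demonstrations. We study the problem

$$\min_\pi\ F(\pi):=\sum_{h=1}^H D(P_h^\pi,\hat d_h)\tag{1}$$

for two divergences:

$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1,\qquad \mathrm{JS}(p,q)=\sum_x\Big[p(x)\log_2\tfrac{2p(x)}{p(x)+q(x)}+q(x)\log_2\tfrac{2q(x)}{p(x)+q(x)}\Big].$$

The choice $D=\mathrm{TV}$ is the algorithm **VAIL** of Xu et al. (2021). The choice $D=\mathrm{JS}$ is the tabular **GAIL** objective without entropy regularization. We leave both objectives unchanged and allow arbitrary tie-breaking.

**Challenges.** On Reset Cliff, a mistake can only remove mass from the expert's states, so every minimizer equals the expert before the last step. Once a mistake can be survived, the learner can use it to move mass toward states that were oversampled by chance. The expert then need not minimize (1), and we must bound how much noise the learner fits.

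### 1.2 Our Contributions

First, we bound the gap of VAIL on every instance in terms of an effective horizon (Theorem 1). The bound implies both the general and the horizon-free sample complexity of VAIL in Xu et al. (2021, Theorems 1 and 3). It also gives horizon-free guarantees when mistakes are rarely fatal, or never fatal but slow to repair.

Second, we prove a $1/N$ rate for GAIL (Theorem 2). Its worst-case gap is of order $\min\{H\sqrt{S/N},SH^2/N\}$, the better of the rates of VAIL and BC. In particular, the failure on Standard Imitation does not extend to GAIL.

Finally, we prove lower bounds for these rates and for the required recovery time (Propositions 1–3). We also extend the upper bounds to approximate minimizers and unknown transitions (Section 4).

**Table 1.** Gaps for $N\ge S$, up to absolute constants. The mixing time $\tau$ and the span $\sigma$ are defined in Section 2.

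| Instances | VAIL, previously | VAIL, this paper | GAIL, this paper |
|---|---|---|---|
| All | $H\sqrt{S/N}$ | $H_{\rm eff}\sqrt{S/N}$ | $H_{\rm eff}\min\{\sqrt{S/N},(1+\sigma)S/N\}$ |
| Standard Imitation | $H\sqrt{S/N}$ | $H\sqrt{S/N}$ | $HS/N$ |
| Reset Cliff | $\sqrt{S/N}$ | $\sqrt{S/N}$ | $S/N$ |
| Mistakes fatal with probability $\gamma$ | $H\sqrt{S/N}$ | $(\tau/\gamma)\sqrt{S/N}$ | $(1+\sigma)\tau S/(\gamma N)$ |
| Recovery takes $C\tau\log H$ steps | $H\sqrt{S/N}$ | $\tau\sqrt{S/N}$ | $(1+\sigma)\tau S/N$ |

All proofs are in the Appendix.

### 1.3 Related Work

The closest results are those of Xu et al. (2021) and the follow-up of Xu et al. (2022). The latter proves the bound $O(\min\{1,\sqrt{S/N}\})$ for MDPs with reachable bad absorbing states. Both papers establish exact recovery by backward induction, and both suggest that the choice of divergence has little effect.

MIMIC-MD attains $O(SH^{3/2}/N)$ on all instances by replacing $\hat d_h$ with a better estimator (Rajaraman et al., 2020, 2021). Swamy et al. (2022) and Xu et al. (2023) develop this idea further. We do not improve that worst-case rate. Our GAIL bound is smaller when $(1+\sigma)H_{\rm eff}\ll H^{3/2}$, and it needs no new estimator.

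Li et al. (2025) prove variance-dependent bounds that are horizon-free when the *total* reward is at most one. Here it can be as large as $H$. Zhou et al. (2026) obtain $1/N$ rates for a regularized duality gap, whereas we bound the policy value gap.

Two earlier ideas enter our proofs. Foster et al. (2024) use the Hellinger distance to obtain fast rates for BC with deterministic experts. Ciosek (2022) uses the expert's mixing time to convert mass outside the demonstrations into a value gap. Fast recovery is a helpful assumption in the analyses of Ross et al. (2011) and Swamy et al. (2021). Here slow recovery helps, because it makes a mistake visible to the objective.

## 2 Preliminary

**Episodic Markov Decision Process.** An MDP has $S$ states, a finite action set $\mathcal A$, horizon $H$, initial distribution $\rho$, step-dependent transitions, and rewards $r_h(s,a)\in[0,1]$. A Markov policy $\pi$ has value $V^\pi=\sum_h\langle P_h^\pi,r_h\rangle$.

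**Imitation Learning.** An *instance* is an MDP together with a deterministic expert $\pi^E$, which need not be optimal. The learner receives $N$ independent expert trajectories and never sees rewards. It knows $\rho$ and the transitions, except in Section 4. The *gap* of its output $\hat\pi$ is $V^{\pi^E}-\mathbb E[V^{\hat\pi}]$.

**Notation.** Let $d_h=P_h^{\pi^E}$. Let $\mathcal X_h$ be its support, and let $\mathcal S_h$ be the set of states appearing in $\mathcal X_h$. We identify these two sets when convenient. We write $\operatorname{osc}f=\max f-\min f$. The letters $C$ and $c'$ denote positive absolute constants that may change between statements.

**Mixing and span.** The *mixing time* $\tau\le H$ is the least positive integer with the following property. For all $h\le H-\tau$, the laws of $s_{h+\tau}$ under the expert, started from any two states of $\mathcal S_h$, are within $1/4$ in total variation.

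The *span* is $\sigma=\max_h\operatorname{osc}(V_h^E|_{\mathcal S_h})$, where $V_h^E$ is the expert's value function. It satisfies $\sigma\le\sum_{j\ge0}4^{-\lfloor j/\tau\rfloor}=4\tau/3$.

**Mistakes.** A *mistake* is a triple $(h,s,a)$ with $s\in\mathcal S_h$ and $a\ne\pi_h^E(s)$. After a mistake, let $j>h$ be the first step with $s_j\in\mathcal S_j$, with $j=H+1$ if there is none. The *recovery time* of the mistake is the minimum of $\mathbb E[j-h]$ over all continuation policies.

An instance is *$\Delta$-slow* if every mistake at each step $h$ has recovery time at least $\min\{\Delta,H-h+1\}$.

A mistake $(h,s,a)$ is a *cliff* if two conditions hold:

- Under every continuation, $j=H+1$ almost surely.
- At some step $k\in(h,H]$, the expert started from $(h,s)$ reaches each state of $\mathcal S_k$ with positive probability.

## 3 Generalization of AIL

### 3.1 When Does AIL Generalize Poorly?

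We begin with three lower bounds, all on instances with an optimal expert. The first adapts the missing-mass construction of Rajaraman et al. (2020). It shows that no learner is horizon-free when recovery is only as slow as mixing.

**Proposition 1 (Any Learner).** *Let $N\ge S\ge6$ and $1\le T\le H$. For every learner, there is a $T$-slow instance with $\tau\le T$ and $\sigma=0$ on which its gap is at least $HS/(48N)$.*

For VAIL and GAIL, slower recovery reduces the term linear in $H$ at most exponentially.

**Proposition 2 (Slow Recovery).** *Let $n,T\ge1$ be integers, $N\ge n$, and $H\ge2(n+1)T$. For each of VAIL and GAIL, there is an $nT$-slow instance with four states and $\tau\le T$ on which every choice of minimizer has gap at least $He^{-Cn}/N$.*

The third bound concerns the dependence on the sample size.

**Proposition 3 (Statistical Rates).** *Let $S\ge4$, $N\ge CS$, and $C\le T\le H/2$. For each of VAIL and GAIL, there is an instance with $\tau\le T$ on which every choice of minimizer has gap at least*

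$$c'H\sqrt{S/N}\quad\text{(VAIL)},\qquad c'H\min\{\sqrt{S/N},\,TS/N\}\quad\text{(GAIL)}.$$

### 3.2 When Does VAIL Generalize Well?

A small example shows what replaces exact recovery.

**Example 1.** There are two good states $s^1,s^2$ and an absorbing bad state. The initial state is uniform on the good states, and the expert action redraws it uniformly. A second action leads to the bad state with probability $0.1$ and to $s^2$ otherwise. The learner has one demonstration, which begins with $s^1,s^2$.

Suppose the learner takes the second action at $s^2$ in step 1 and follows the expert elsewhere. Its loss at step 1 is the same as the expert's, and its loss at step 2 falls from $0.5$ to $0.3$. However, the lost mass raises the loss by $0.025$ at every later step. So this deviation improves the objective exactly when $H<10$.

The benefit of a mistake lasts until the expert's chain mixes, while its cost lasts until the learner recovers. The next definition compares these two times.

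**Definition 1 (Effective Horizon).** Let $\Delta_h$ be the least recovery time of a mistake at step $h$ that is not a cliff, with $\Delta_h=\infty$ if there is none. Put $\kappa=N/(N+S)$ and $c=10^{-5}$, and define

$$\Gamma_k=\min_{h\le k}\,(\Delta_h+k-h),\qquad H_{\rm eff}=\sum_{k=1}^H\exp\Big(-\frac{c\,\kappa\,\Gamma_k}{\tau}\Big).$$

Define $\bar H_{\rm eff}$ in the same way, but with cliffs included in the minimum defining $\Delta_h$. Then $H_{\rm eff}\le\bar H_{\rm eff}\le H$.

A step contributes appreciably only if a quickly repairable mistake was available shortly before it. Note that $\kappa\ge1/2$ when $N\ge S$.

**Theorem 1 (Gap of VAIL).** *For every instance and every $N\ge1$, every choice of VAIL minimizer $\hat\pi$ satisfies*

$$V^{\pi^E}-\mathbb E[V^{\hat\pi}]\le C\,H_{\rm eff}\Big(\sqrt{\frac SN}+\frac SN\Big).$$

In Reset Cliff, the expert stays in a set of good states, moves between any two of them with positive probability, and earns reward $1$ at every step. All other actions lead permanently to bad states. This is the first of three cases in which the effective horizon is small.

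**Corollary 1 (Horizon-free Classes).**

*(a) On Reset Cliff, $H_{\rm eff}\le1$.*

*(b) Suppose that after every mistake, under every continuation, the learner fails to return to the expert's support with probability at least $\gamma$. Then $\bar H_{\rm eff}\le\tau/(c\kappa\gamma)$. For $N\ge S$, VAIL has gap $O((\tau/\gamma)\sqrt{S/N})$.*

*(c) On a $\Delta$-slow instance, $\bar H_{\rm eff}\le He^{-c\kappa\Delta/\tau}+\tau/(c\kappa)$. For $N\ge S$ and $\Delta\ge(2/c)\tau\ln H$, VAIL has gap $O(\tau\sqrt{S/N})$.*

Part (b) puts no restriction on where the surviving mass goes. Even with one demonstration, it gives a gap of $O(\tau S^2/\gamma)$ for every $H$. Part (c) needs no absorbing states. Both classes contain the hard instances for BC of Rajaraman et al. (2020).

**Remark 1 (The Threshold).** Take $n$ to be a small constant multiple of $\ln H$ in Proposition 2. The gap is then at least $\sqrt H/N$. Thus the recovery time of order $\tau\log H$ in part (c) is necessary as well as sufficient.

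### 3.3 Beyond VAIL

Total variation does not penalize a wrong action at an undersampled state until the surplus mass there is used up. The Jensen–Shannon divergence penalizes it at every visited state, which leads to a faster rate.

**Theorem 2 (Gap of GAIL).** *For every instance and every $N\ge1$, every choice of GAIL minimizer $\hat\pi$ satisfies*

$$V^{\pi^E}-\mathbb E[V^{\hat\pi}]\le C\,H_{\rm eff}\,\min\Big\{\sqrt{\frac SN}+\frac SN,\ (1+\sigma)\frac SN\Big\}.$$

The expert earns reward $1$ at every step on both Reset Cliff and Standard Imitation, so $\sigma=0$ there. To reach gap $\varepsilon$, GAIL therefore needs $O(S/\varepsilon)$ and $O(SH/\varepsilon)$ demonstrations, respectively. The bounds of Xu et al. (2021) for VAIL are $O(S/\varepsilon^2)$ and $\Theta(SH^2/\varepsilon^2)$.

**Remark 2 (Tightness).** Take an instance of horizon $H_0$ from Proposition 1 or 3. Prefix it with $H-H_0$ steps on a single state whose non-expert action leads to the absorbing sink. These mistakes are cliffs, so $H_{\rm eff}\le H_0$, and the lower bound persists. In the parameter ranges of those propositions, we obtain the following on the class $\{H_{\rm eff}\le H_0\}$.

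- The worst-case gap of VAIL is $\Theta(H_0\sqrt{S/N})$.
- Under the constraint $\tau\le T$, that of GAIL is $\Theta(H_0\min\{\sqrt{S/N},TS/N\})$.
- Under the constraint $\sigma=0$, the minimax gap over all learners is $\Theta(H_0S/N)$, and GAIL attains it.

## 4 Beyond Known Transitions

Our proof does not use exact recovery, so it tolerates optimization error.

**Theorem 3 (Approximate Minimizers).** *Suppose $\mathbb E[F(\hat\pi)-\min F]\le\eta$. Then the gap of $\hat\pi$ is at most*

$$C\Big[\bar H_{\rm eff}\Big(\sqrt{\tfrac SN}+\tfrac SN\Big)+\frac\eta\kappa\Big]\quad\text{(VAIL)},\qquad C(1+\sigma)\Big[\bar H_{\rm eff}\frac SN+\frac\eta\kappa\Big]\quad\text{(GAIL)}.$$

The corresponding Reset Cliff bound of Xu et al. (2021) divides $\eta$ by a minimal transition probability, which can be arbitrarily small. For VAIL with $N\ge S$, Theorem 3 replaces that factor with a constant. The price is the factor $\bar H_{\rm eff}=O(\tau)$ in the statistical term.

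We can now use the reward-free framework of Xu et al. (2021): learn a model with RF-Express (Ménard et al., 2021), and solve (1) in that model.

**Corollary 2 (Unknown Transitions).** *For $\varepsilon\in(0,1)$, this procedure satisfies the bounds of Theorem 3 with $\eta=\varepsilon$ after $\widetilde O(S^2|\mathcal A|H^3/\varepsilon^2)$ episodes of interaction.*

For example, in the setting of Corollary 1(b), VAIL needs $O(\tau^2S/(\gamma\varepsilon)^2)$ demonstrations for every $H$, even when the transitions are unknown.

## 5 Conclusion

The horizon dependence of AIL is controlled by how slowly mistakes are repaired relative to how quickly the expert mixes. The dependence on the sample size is controlled by the divergence.

The results have three limitations. They assume a deterministic expert. Recovery is measured against the expert's exact support, so rare expert excursions can make $H_{\rm eff}$ large. The constants are not optimized and are too loose for numerical prediction.

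# Appendix

## A Proof of Results in Section 3

### A.1 Cliffs and Useful Properties

Each divergence equals a constant minus $\sum_xA(p(x),q(x))$, where the *affinity* $A$ is

$$A(p,q)=\min\{p,q\}\quad\text{(TV)},\qquad A(p,q)=p\log_2\big(1+\tfrac qp\big)+q\log_2\big(1+\tfrac pq\big)\quad\text{(JS)}.$$

In both cases $A(p,0)=A(0,q)=0$. The function $A(\cdot,q)$ is concave and nondecreasing, and it is strictly increasing on $[0,q]$.

For JS, $\partial_pA=\log_2(1+q/p)$, and Gibbs' inequality gives

$$A(p,q)\le p\log_2(1+t)+q\log_2(1+1/t)\qquad(t>0),\tag{2}$$

with equality at $t=q/p$. When $q=0$, we allow $t=0$ and read the last term as zero.

**Lemma 1.** *A minimizer of (1) takes a cliff with probability zero.*

*Proof.* Suppose $\pi$ takes the cliff $(h,s,a)$ with positive probability. Let $\pi'$ act like $\pi$, except that instead of taking this cliff it follows the expert to the end. Some Markov policy has the same state-action distributions as $\pi'$ (Puterman, 1994, Theorem 5.5.1).

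Under $\pi$, the altered trajectories contributed nothing to $\mathcal X_k$ for $k\ge h$. Hence $P_k^{\pi'}\ge P_k^\pi$ on $\mathcal X_k$ for every $k$. At the step $k$ in the definition of a cliff, this inequality is strict on all of $\mathcal X_k$.

At that step $P_k^\pi(\mathcal X_k)<1=\hat d_k(\mathcal X_k)$, so some $x\in\mathcal X_k$ has $P_k^\pi(x)<\hat d_k(x)$. Its affinity strictly increases, and no affinity decreases. Thus $F(\pi')<F(\pi)$. ∎

### A.2 Proof of Propositions 1–3

The constructions share one template. There are two actions and an absorbing sink with reward zero. The steps are divided into blocks of length $T$, of which the last may be shorter. Unless stated otherwise:

- Action $a^2$ leads to the sink.
- Outside the sink, action $a^1$ keeps the state, except that at the last step of a block it redraws the state from $\rho$.
- The expert takes $a^1$.

Any $T$ consecutive expert transitions include a redraw, so $\tau\le T$. Every move to the sink from an expert state before the last block is a cliff. By Lemma 1, minimizers make no such move.

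*Proof of Proposition 1.* Let $n=\lfloor(S-1)/2\rfloor$, and use states $(i,0)$ and $(i,1)$ for $1\le i\le n$. Put $\rho(i,0)=1/N$ for $i<n$, and put the remaining mass on $(n,0)$.

At the first step of a block, $a^2$ moves $(i,0)$ to $(i,1)$. If the block has only one step, it redraws the state instead. Choose the expert's actions at these first steps uniformly and independently for each $i$ and each block. The reward is the indicator of $\mathcal X_h$, so $\sigma=0$.

A wrong first action keeps the learner outside $\mathcal X_h$ for the whole block. Hence the instance is $T$-slow. Also, at each step of the block, a policy $\pi$ loses at least $\sum_i\rho(i,0)\,\pi(\text{wrong first action}\mid(i,0))$.

For $i<n$, the state $(i,0)$ is unobserved at a given first step with probability $(1-1/N)^N\ge1/4$. On that event the learner is wrong with probability $1/2$, on average over the expert. The average gap is therefore at least $H(n-1)/(8N)\ge HS/(48N)$. ∎

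*Proof of Proposition 2.* Use states $x$ and $y$, a corridor, and the sink. Let $\rho(y)=p$ and $\rho(x)=1-p$. Only $(x,a^1)$ is rewarded, with reward $1$. No policy earns more than the expert in expectation at any step.

Group the blocks into epochs of $n+1$ blocks. The epochs ending before step $H$ cover at least $H/2$ steps. At the first step of each such epoch, let $a^2$ at $x$ start a detour through the corridor. Whatever actions follow, the detour arrives at $y$ exactly $nT$ steps later. The instance is $nT$-slow.

Fix one of these epochs, and let $t$ be the mass that a minimizer sends on the detour. The masses on $(x,a^1)$ and $(y,a^1)$ are:

- $(1-p-t,\ p)$ in the first block;
- $((1-t)(1-p),\ (1-t)p)$ in the next $n-1$ blocks;
- $((1-t)(1-p),\ (1-t)p+t)$ in the last block.

The choice of $t$ affects no other steps, so it maximizes the total affinity $U(t)$ of the epoch. If $U'>0$ on $(0,p)$, then $t\ge p$, and the epoch contributes at least $Tp$ to the gap.

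For VAIL, take $p=1/(4N)$. With probability at least $(1-e^{-1/4})^{n+1}\ge5^{-(n+1)}$, the state $y$ is observed in every block of the epoch. On this event, for $t<p$, the mass at $x$ exceeds its empirical mass and the mass at $y$ is below its empirical mass. Hence $U'(t)=T(1-np)>0$.

For GAIL, take $p=2^{-8n-10}/N$. With probability at least $Np/2$, the state $y$ is observed in the last block. For $t<p$, each decreasing mass $u(t)$ satisfies $|u'|/u\le2$. If its empirical mass is $\hat d$, it contributes at least $-|u'|\log_2(1+\hat d/u)\ge-3\hat d$ to $U'$. Therefore

$$U'(t)\ge T(1-p)\log_2\Big(1+\frac1{2Np}\Big)-3(n+1)T\ge\frac T2(8n+9)-3(n+1)T>0.$$

In both cases, summing over at least $H/(2(n+1)T)$ epochs gives a gap of at least $He^{-Cn}/N$. ∎

*Proof of Proposition 3.* Let $\lambda=N/S$ for VAIL and $\lambda=\min\{N/S,(T/12)^2\}$ for GAIL. Put $p=\lambda/N$ and $\delta=\lambda^{-1/2}$.

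Use $\lfloor S/4\rfloor$ pairs of states $x_i,y_i$, each state having initial mass $p$. One further state carries the remaining mass. Only the pairs $(x_i,a^1)$ are rewarded, with reward $1$. At the first step of every block except the last, $a^2$ moves $x_i$ to $y_i$. Again, no policy earns more than the expert in expectation at any step.

Fix such a block and an index $i$. Let $\hat x,\hat y$ be the empirical masses of $x_i,y_i$. The mass $t\in[0,p]$ moved by a minimizer maximizes

$$U(t)=T\,A(p-t,\hat x)+(T-1)\,A(p+t,\hat y).$$

The event $\{\hat x\le(1-\delta)p,\ \hat y\ge(1+\delta)p\}$ has probability bounded below by a constant once $\lambda$ is a large enough constant. Indeed, the Berry–Esseen theorem gives $N\hat y\in[\lambda+\sqrt\lambda,\lambda+2\sqrt\lambda]$ with constant probability. Given such a value, $N\hat x$ is binomial with mean at most $\lambda$ and variance at least $\lambda/3$, so the theorem applies again.

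On this event, for $t<\delta p/2$, we have $\hat x<p-t$ and $\hat y/(p+t)\ge1+\delta/3$. For VAIL this gives $U'(t)=T-1>0$. For GAIL, since $\delta\ge12/T$,

$$U'(t)\ge(T-1)\log_2(2+\delta/3)-T\ge(T-1)\delta/6-1>0.$$

Thus $t\ge\delta p/2$, and the learner loses this amount at every step of the block. Summing over the pairs and over at least $H/2$ steps gives a gap of at least $c'HS\sqrt\lambda/N$. ∎

### A.3 A Deterministic Inequality

Fix a dataset and a policy $\pi$. We split its error at step $k$ into the mass outside the expert's support and a distortion inside it:

$$m_k=1-P_k^\pi(\mathcal X_k),\qquad v_k=P_k^\pi|_{\mathcal X_k}-(1-m_k)d_k,\qquad z_k=\tfrac12\|v_k\|_1.$$

The signed measure $v_k$ has total mass zero. Since $\mathrm{TV}(P_k^\pi,d_k)=\sum_{\mathcal X_k}(m_kd_k-v_k)_+$,

$$\max\{m_k,z_k\}\le\mathrm{TV}(P_k^\pi,d_k)\le m_k+z_k.\tag{3}$$

For any function $w$ that vanishes outside $\mathcal X_k$,

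$$\langle d_k-P_k^\pi,w\rangle=m_k\langle d_k,w\rangle-\langle v_k,w\rangle.\tag{4}$$

Define the excess loss and the oversampled mass by

$$R_k=D(P_k^\pi,\hat d_k)-D(d_k,\hat d_k),\qquad q_k=\sum_{x\in\mathcal X_k}d_k(x)\,\mathbf 1\{\hat d_k(x)\ge d_k(x)\}.$$

Write $\mathrm{Hel}(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. To treat both algorithms at once, set

$$(\chi,\mathcal E_k)=\big(0,\mathrm{TV}(d_k,\hat d_k)\big)\ \text{ for VAIL},\qquad(\chi,\mathcal E_k)=\big(1,\mathrm{Hel}(d_k,\hat d_k)\big)\ \text{ for GAIL}.$$

For real $n\ge0$, we measure the distortion by

$$\Phi_k(n)=\sup\big\{\langle v_k,f\rangle-\chi2^{-n}\mathrm{Var}_{d_k}(f)\ :\ f:\mathcal X_k\to\mathbb R,\ \operatorname{osc}f\le n+2\big\}.$$

This function is nonnegative and nondecreasing in $n$. Replacing $f$ by $f/2$ shows that

$$\Phi_k(n+1)\le2\Phi_k(n).\tag{5}$$

We have two lower bounds on $R_k$. The first pays only a fraction of the estimation error. The second pays all of it, but controls the distortion.

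**Lemma 2 (One Step).** *For every $n\ge0$,*

$$\text{(a)}\ \ R_k\ge q_km_k-\Phi_k(n)-6\cdot2^{-n}\mathcal E_k,\qquad\text{(b)}\ \ R_k\ge\tfrac1{12}\big(m_k+\Phi_k(0)\big)-6\mathcal E_k.$$

*Proof.* We omit the index $k$ and write $P=P_k^\pi$.

*VAIL.* Let $w$ be the indicator of $\{x\in\mathcal X:\hat d(x)\ge d(x)\}$. Then $\mathrm{TV}(d,\hat d)=\langle\hat d-d,w\rangle$ and $\mathrm{TV}(P,\hat d)\ge\langle\hat d-P,w\rangle$. So $R\ge\langle d-P,w\rangle$, and (a) follows from (4).

The triangle inequality gives $R\ge\mathrm{TV}(P,d)-2\mathcal E$. Since $\Phi(0)=2z$, part (b) follows from (3).

*GAIL, part (a).* On $\mathcal X$, put $t=\min\{\hat d/d,\,2^{n+2}-1\}$ and $w=\log_2(1+t)\in[0,n+2]$. Bound $A(P,\hat d)$ by (2). Where $t=\hat d/d$, the same bound for $A(d,\hat d)$ is an equality.

At the remaining points, $\hat d/d>t\ge3\cdot2^n$. There we have

$$A(d,\hat d)\ge dw,\qquad\log_2(1+1/t)\le2^{-n-1},\qquad\hat d\le6\big(\sqrt{\hat d}-\sqrt d\big)^2.$$

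Summing over $\mathcal X$ gives $R\ge\langle d-P,w\rangle-3\cdot2^{-n}\mathcal E$.

We have $w\ge1$ wherever $\hat d\ge d$, so $\langle d,w\rangle\ge q$. The map $u\mapsto\log_2(1+u^2)$ is $(1/\ln2)$-Lipschitz, so $\mathrm{Var}_d(w)\le\langle d,(w-1)^2\rangle\le3\mathcal E$. Hence $\langle v,w\rangle\le\Phi(n)+3\cdot2^{-n}\mathcal E$, and (4) gives (a).

*GAIL, part (b).* By Lemma 5 and the inequality $\mathrm{Hel}(P,d)\le2\,\mathrm{Hel}(P,\hat d)+2\mathcal E$,

$$R\ge\tfrac12\mathrm{Hel}(P,\hat d)-2\mathcal E\ge\tfrac14\mathrm{Hel}(P,d)-\tfrac52\mathcal E.$$

Take $f$ with $\operatorname{osc}f\le2$, and center it so that $\langle d,f\rangle=0$. Then $|f|\le2$ and $\langle v,f\rangle=\sum_{\mathcal X}(P-d)f$. With $u=\sqrt P-\sqrt d$, we have pointwise

$$(P-d)f=u^2f+2u\sqrt d\,f\le3u^2+df^2.$$

Thus $\Phi(0)\le3\sum_{\mathcal X}u^2=3(\mathrm{Hel}(P,d)-m)$, which gives (b). ∎

An *excursion* of a trajectory of $\pi$ is an interval $[i,j)$ that starts with a mistake at step $i$. Its end $j$ is the first later step with $s_j\in\mathcal S_j$, or $H+1$ if there is none.

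Trajectories start in $\mathcal S_1$, and a pair in $\mathcal X_k$ always leads into $\mathcal S_{k+1}$. Hence the excursions partition the steps at which $(s_k,a_k)\notin\mathcal X_k$.

Let $L=3\tau$. Let $J_k$ be the expected number of starts $i$ in $(k-L,k]$, plus the expected number of ends $j$ in that interval. The next lemma says that distortion is created only at these endpoints and then decays.

**Lemma 3 (Propagation).** *With the convention $\Phi_k=0$ for $k\le0$,*

$$\Phi_k(n)\le\tfrac1{64}\Phi_{k-L}(n)+(n+2)J_k.$$

*Proof.* Let $K_h$ be the expert's kernel from step $h$ to step $h+1$. Let $\alpha_h(s)$ and $\beta_h(s)$ be the probabilities that an excursion starts, respectively ends, at step $h$ in state $s$. Write $|\alpha_h|$ and $|\beta_h|$ for their total masses.

We have $P_h^\pi|_{\mathcal X_h}=(P_{h-1}^\pi|_{\mathcal X_{h-1}})K_{h-1}+\beta_h-\alpha_h$ and $d_h=d_{h-1}K_{h-1}$. Therefore

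$$v_h=v_{h-1}K_{h-1}+(\beta_h-|\beta_h|d_h)-(\alpha_h-|\alpha_h|d_h).$$

For $h=1$, only the last term is present. Markov kernels do not increase oscillation, so iterating gives

$$\langle v_k,f\rangle\le\langle v_{k-L},Kf\rangle+J_k\operatorname{osc}f,\qquad K=K_{k-L}\cdots K_{k-1}.$$

If $k\le L$, the first term is absent and the claim follows.

Otherwise, put $f'=64Kf$. The definition of $\tau$ gives $\operatorname{osc}f'\le\operatorname{osc}f$. Lemma 6 gives $\mathrm{Var}_{d_{k-L}}(f')\le64\,\mathrm{Var}_{d_k}(f)$. So whenever $\operatorname{osc}f\le n+2$,

$$\langle v_{k-L},Kf\rangle-\chi2^{-n}\mathrm{Var}_{d_k}(f)\le\tfrac1{64}\Phi_{k-L}(n).\qquad∎$$

We now choose how much estimation error to pay at each step. Let $\Delta_1,\dots,\Delta_H$ be finite nonnegative numbers. Put $\mu=\kappa/32$ and

$$Z_i=\max_{i\le j\le H+1}\sum_{h=i}^{j-1}(\mu-q_h)\ge0,\qquad n_k=\Big[\min_{i\le k}\frac{\mu(\Delta_i+k-i)-4Z_i}{640\,\tau}-3\Big]_+.\tag{6}$$

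Write $\phi_k=\Phi_k(n_k)$.

**Lemma 4 (Basic Inequality).** *Suppose that, for every $i$, each mistake that $\pi$ makes with positive probability at step $i$ has recovery time at least $\Delta_i$. Then*

$$\frac\mu4\sum_km_k+\frac12\sum_k\phi_k\le12\big(F(\pi)-F(\pi^E)\big)+72\sum_k2^{-n_k}\mathcal E_k.$$

*Proof.* Let $\mathcal G=\{k:n_k>0\}$. Put $\omega_k=q_k$ for $k\in\mathcal G$ and $\omega_k=1$ otherwise. Apply Lemma 2(a) on $\mathcal G$ and Lemma 2(b) elsewhere. The right side of the claim is then at least

$$\sum_k\omega_km_k+\sum_k\phi_k-13\sum_{k\in\mathcal G}\phi_k.$$

For $k>L$, (6) gives $n_k\le n_{k-L}+1$. By Lemma 3 and (5),

$$\phi_k\le\tfrac1{32}\phi_{k-L}+(n_k+2)J_k,$$

where $\phi_{k-L}=0$ if $k\le L$. Since $13/32\le1/2$, it remains to prove

$$\sum_k\omega_km_k-13\sum_{k\in\mathcal G}(n_k+2)J_k\ge\frac\mu4\sum_km_k.\tag{7}$$

The dataset is fixed, so each sum in (7) is an expected sum over the excursions of $\pi$. Consider one excursion $[i,j)$, of length $\ell=j-i$.

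*First term.* The excursion contributes $\sum_{k=i}^{j-1}\omega_k$. If it avoids $\mathcal G$, this equals $\ell$. Otherwise some $k\in[i,j)$ has $n_k>0$, and (6) gives $4Z_i\le\mu(\Delta_i+\ell)$. The contribution is then at least $\sum_{k=i}^{j-1}q_k\ge\mu\ell-Z_i$. In both cases it is at least

$$\mu\ell-\tfrac14\mu(\Delta_i+\ell).$$

*Second term.* The two endpoints are counted in at most $2L=6\tau$ of the $J_k$, with multiplicity, and always with $i\le k<j+L$. For such $k\in\mathcal G$, (6) gives $n_k+2\le\mu(\Delta_i+\ell)/(640\tau)$. The amount subtracted is therefore at most

$$\tfrac{78}{640}\mu(\Delta_i+\ell)\le\tfrac18\mu(\Delta_i+\ell).$$

The net contribution is at least $\mu\ell-\frac38\mu(\Delta_i+\ell)$. Given a mistake at step $i$, the expectation of $\ell$ is at least $\Delta_i$. So the expected net contribution is at least $\frac\mu4\mathbb E[\ell]$. The expected total length of all excursions is $\sum_km_k$, which proves (7). ∎

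### A.4 Proof of Theorems 1 and 2

Apply Lemma 4 to $\pi=\hat\pi$. By Lemma 1, we may use the numbers $\Delta_i$ of Definition 1. We replace any infinite $\Delta_i$ by a finite number $M$ and let $M\to\infty$ in the final bounds.

Put $u=\min\{1,\sqrt{S/N}\}$. Lemma 7 gives $\|\mathcal E_k\|_{L^2}\le2u^{1+\chi}$, and Lemma 9 gives $\sum_k\|2^{-n_k}\|_{L^2}\le CH_{\rm eff}$. Since $F(\hat\pi)\le F(\pi^E)$, the Cauchy–Schwarz inequality yields

$$\mathbb E\Big[\kappa\sum_km_k+\sum_k\phi_k\Big]\le CH_{\rm eff}\,u^{1+\chi}.\tag{8}$$

By (3), the gap is at most $\mathbb E\sum_k(m_k+z_k)$.

*VAIL.* Here $\phi_k\ge2z_k$. So the gap is at most $CH_{\rm eff}\,u/\kappa\le CH_{\rm eff}(\sqrt{S/N}+S/N)$. This proves Theorem 1.

*GAIL, first bound.* Since $u^2/\kappa\le2S/N$, (8) gives

$$\mathbb E\sum_km_k\le CH_{\rm eff}\,S/N.\tag{9}$$

Taking $f=u\mathbf 1\{v_k>0\}$ in the definition of $\Phi_k$ gives $z_k\le\phi_k/u+u2^{-n_k}$. By (8) and Lemma 9, $\mathbb E\sum_kz_k\le CH_{\rm eff}\,u$. Together with (9), this proves the first bound.

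*GAIL, second bound.* By (9), it suffices to show that every policy satisfies

$$V^{\pi^E}-V^\pi\le(1+2\sigma)\sum_km_k.\tag{10}$$

Let $\bar r_h=\langle d_h,r_h\rangle$. Let $b_h=V_h^E-\langle d_h,V_h^E\rangle$ on $\mathcal S_h$ and $b_h=0$ elsewhere, with $b_{H+1}=0$. Then $|b_h|\le\sigma$ and $\mathbb E[b_1(s_1)]=0$. Telescoping gives

$$V^{\pi^E}-V^\pi=\mathbb E^\pi\sum_h\big[\bar r_h-r_h(s_h,a_h)+b_h(s_h)-b_{h+1}(s_{h+1})\big].$$

If $(s_h,a_h)\in\mathcal X_h$, the summand has conditional mean zero by the expert's Bellman equation. Otherwise it is at most $1+2\sigma$. This proves (10) and Theorem 2. ∎

### A.5 Proof of Corollary 1

In (a), every mistake before step $H$ is a cliff, so $\Gamma_k=\infty$ for $k<H$.

For the other parts, include cliffs in $\Delta_h$. In (b), $\Delta_h\ge\gamma(H-h+1)$, so $\Gamma_k\ge\gamma(H-k+1)$. In (c), $\Gamma_k\ge\min\{\Delta,H-k+1\}$. Both bounds on $\bar H_{\rm eff}$ follow from $\sum_{j\ge1}e^{-aj}\le1/a$. Theorem 1 then gives the gaps. ∎

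## B Proof of Results in Section 4

*Proof of Theorem 3.* When cliffs are included in $\Delta_i$, every policy satisfies the hypothesis of Lemma 4. Moreover, $\mathbb E[F(\hat\pi)-F(\pi^E)]\le\eta$. So (8) holds with right side $C(\bar H_{\rm eff}\,u^{1+\chi}+\eta)$. Conclude by (3) for VAIL and by (10) for GAIL. ∎

*Proof of Corollary 2.* We use the following guarantee (Ménard et al., 2021; stated in this form by Xu et al., 2023, Lemma 2). For $\zeta,\delta\in(0,1)$, RF-Express uses $\widetilde O(S^2|\mathcal A|H^3/\zeta^2)$ episodes. With probability at least $1-\delta$, its model evaluates every policy under every reward in $[-1,1]$ to within $\zeta$.

On this event, the model's state-action distributions $\tilde P_h^\pi$ satisfy $\sum_h\|\tilde P_h^\pi-P_h^\pi\|_1\le\zeta$ for all $\pi$.

By the properties in Appendix A.1, $|A(p,q)-A(p',q)|\le A(|p-p'|,q)$. Also, $A$ is an infimum of linear functions and hence superadditive. Thus the model's objective differs from $F$ by at most

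$$A(\zeta,H)\le\zeta\log_2\big(e(1+H/\zeta)\big),$$

uniformly in $\pi$. Since $0\le F\le2H$, its minimizer satisfies $\mathbb E[F(\hat\pi)-\min F]\le2A(\zeta,H)+2H\delta$. Take $\delta=\varepsilon/(4H)$ and $\zeta=c'\varepsilon/\ln(2H/\varepsilon)$. ∎

## C Technical Lemmas and Proofs

Lemmas 5–7 are standard; see Topsøe (2000) for the first and Witsenhausen (1975) for the tensorization in the second. We include short proofs.

**Lemma 5.** $\frac12\mathrm{Hel}\le\mathrm{JS}\le2\,\mathrm{Hel}$.

*Proof.* With $u=(p-q)/(p+q)$, a summand of JS equals

$$\frac{p+q}{2\ln2}\sum_{j\ge1}\frac{u^{2j}}{j(2j-1)}.$$

The series lies between $u^2$ and $(2\ln2)u^2$. Finally, $(p+q)u^2$ lies between $(\sqrt p-\sqrt q)^2$ and $2(\sqrt p-\sqrt q)^2$. ∎

**Lemma 6.** *Let $K$ be a Markov kernel between finite sets, and let $d$ and $d'=dK$ have full support. Suppose that $\theta\le1$ and $\operatorname{osc}(Kf)\le\theta\operatorname{osc}f$ for all $f$. Then $\mathrm{Var}_d(Kf)\le\theta\,\mathrm{Var}_{d'}(f)$. The same variance inequality holds for $K^{\otimes N}$ and the product measures.*

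*Proof.* The adjoint $K^*$ of $K:L^2(d')\to L^2(d)$ is the time-reversed Markov kernel. The operator $K^*K$ is positive semidefinite and fixes constants. A mean-zero eigenfunction $f$ with eigenvalue $\lambda$ satisfies

$$\lambda\operatorname{osc}f=\operatorname{osc}(K^*Kf)\le\theta\operatorname{osc}f.$$

So $\lambda\le\theta$, which is the variance inequality. The eigenvalues of $(K^*K)^{\otimes N}$ are products of eigenvalues of $K^*K$. They are therefore also at most $\theta$ on the orthogonal complement of the constants. ∎

**Lemma 7.** *With $u=\min\{1,\sqrt{S/N}\}$, we have $\|\mathrm{TV}(d_k,\hat d_k)\|_{L^2}\le u$ and $\|\mathrm{Hel}(d_k,\hat d_k)\|_{L^2}\le2u^2$.*

*Proof.* Always $\mathrm{TV}\le1$ and $\mathrm{Hel}\le2$. By Minkowski's inequality, the first norm is at most $\frac12\sum_x\sqrt{d_k(x)/N}\le\sqrt{S/N}$.

For the second, let $X$ be binomial with mean $\lambda$. If $\lambda\ge1$, then

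$$\mathbb E(\sqrt X-\sqrt\lambda)^4\le\frac{\mathbb E(X-\lambda)^4}{\lambda^2}\le\frac{3\lambda^2+\lambda}{\lambda^2}\le4.$$

If $\lambda<1$, the left side is at most $\mathbb E(X-\lambda)^2\le1$. Minkowski's inequality now gives the bound $2S/N$. ∎

The next lemma shows that the oversampled mass is unlikely to stay small for long. Its proof is the operator argument used for expander walks, which goes back to Ajtai et al. (1987).

**Lemma 8.** *For every interval $I$ of steps, $\ \mathbb E\exp\big(-\frac1\tau\sum_{h\in I}q_h\big)\le\exp\big(-\frac{\kappa|I|}{16\tau}\big)$.*

*Proof.* If $X\sim\mathrm{Bin}(N,p)$ and $p>1/N$, then $\mathbb P(X\ge Np)>1/4$ (Greenberg and Mohri, 2014). If $0<p\le1/N$, this probability equals $1-(1-p)^N\ge Np/2$. By the Cauchy–Schwarz inequality,

$$\mathbb E q_h\ge\frac14\sum_{x\in\mathcal X_h}\frac{Nd_h(x)^2}{1+Nd_h(x)}\ge\frac{N}{4(S+N)}=\frac\kappa4.$$

Put $f_h=e^{-q_h}\le1-q_h/2$ and $a_h=(1+\mathbb Ef_h)/2$. Then $\mathbb Ef_h\le a_h\le e^{-\kappa/16}$.

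The function $f_h$ depends only on the $N$ demonstrated states at step $h$. Let $Q_h$ be the $\tau$-step kernel of this product chain from step $h$. All norms and inner products below use the chain's marginal laws.

Write $\|g\|_*^2=(\mathbb Eg)^2+\frac12\mathrm{Var}(g)$. Lemma 6 with $\theta=1/4$ gives

$$|\langle g,Q_hg'\rangle|\le|\mathbb Eg||\mathbb Eg'|+\tfrac12\sqrt{\mathrm{Var}(g)\mathrm{Var}(g')}\le\|g\|_*\|g'\|_*.$$

Moreover,

$$\|\sqrt{f_h}\,g\|_*^2=\tfrac12\big(\mathbb E[\sqrt{f_h}\,g]\big)^2+\tfrac12\mathbb E[f_hg^2]\le a_h\,\mathbb Eg^2.$$

Hence the operator $B_h=\sqrt{f_h}\,Q_h\sqrt{f_{h+\tau}}$ has $L^2$ norm at most $\sqrt{a_ha_{h+\tau}}$. For steps $h_1<\dots<h_r$ spaced $\tau$ apart,

$$\mathbb E\prod_if_{h_i}=\big\langle\sqrt{f_{h_1}},\,B_{h_1}\cdots B_{h_{r-1}}\sqrt{f_{h_r}}\big\rangle\le\prod_ia_{h_i}\le e^{-\kappa r/16}.$$

Hölder's inequality over the $\tau$ residue classes of $I$ completes the proof. ∎

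**Lemma 9.** *Let the numbers $\Delta_i$ in (6) be deterministic, and put $\Gamma_k=\min_{i\le k}(\Delta_i+k-i)$. Then $\|2^{-n_k}\|_{L^2}\le C\exp(-c\kappa\Gamma_k/\tau)$.*

*Proof.* Let $Y_k=\max_{i\le k}\{Z_i-\mu(k-i)/8\}\ge0$. Since $\Delta_i+k-i\ge\frac12\Gamma_k+\frac12(k-i)$,

$$n_k\ge\frac{\mu\Gamma_k/2-4Y_k}{640\tau}-3.$$

Consequently,

$$4^{-n_k}\le64\cdot2^{-\kappa\Gamma_k/(20480\tau)}e^{Y_k/\tau}\le64\,e^{-2c\kappa\Gamma_k/\tau}e^{Y_k/\tau}.$$

It remains to bound $\mathbb Ee^{Y_k/\tau}$ by a constant. Let $W=\lceil\tau/\mu\rceil$, so that $\tau\le\mu W\le2\tau$. The quantity $Y_k$ is a maximum over intervals $[i,j)$ with $i\le k$.

Round $i$ up to the nearest point $i'=k-aW$ with integer $a\ge0$. Put $b=\lfloor(j-i')_+/W\rfloor$ and $I_{a,b}=[i',i'+bW)$. Passing from $[i,j)$ to $I_{a,b}$ removes at most $2W$ summands, each at most $\mu$. Also, $\mu(k-i)/8\ge a\tau/8$. Therefore

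$$e^{Y_k/\tau}\le e^4\sum_{a,b}e^{-a/8}\exp\Big(\frac1\tau\sum_{h\in I_{a,b}}(\mu-q_h)\Big),$$

where the sum runs over the pairs that can arise.

By Lemma 8 and $\kappa/16=2\mu$, the last exponential has expectation at most $e^{-\mu bW/\tau}\le e^{-b}$. Thus $\mathbb Ee^{Y_k/\tau}\le e^4\sum_{a,b\ge0}e^{-a/8-b}\le C$. ∎
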